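\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Dh}{\hat{\mathcal{D}}}
\newcommand{\Dc}{\check{\mathcal{D}}}
\newcommand{\qed}{\hfill$\square$}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large Discovery probabilities under Gibbs-type priors:\\ an elementary proof of the large sample asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a sample of size $n$ from a Gibbs-type prior with index $\sigma\in(0,1)$ contains $K_n$ species, of which $M_{l,n}$ appear $l$ times. A theorem of Arbel, Favaro, Nipoti and Teh states that the predictive probabilities of a new species and of a species with frequency $l$ are almost surely equivalent to $\sigma K_n/n$ and $(l-\sigma)M_{l,n}/n$. We prove this in about a page, directly from the recursion that defines the Gibbs weights. The only results quoted in the proof are the convergence of nonnegative martingales and L\'evy's form of the Borel--Cantelli lemma. No integral representation, property of stable laws or limit theorem for $K_n/n^\sigma$ is used, and no regularity is required of the prior. We also derive the companion formula for posterior moments without induction.

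\medskip
\noindent\textsc{Keywords}: Bayesian nonparametrics; discovery probability; Gibbs-type priors; Good--Turing estimator; martingale; predictive distribution.
\end{abstract}

\section{Introduction}

Consider a population made of infinitely many species $(Y_i)_{i\ge1}$, with positive proportions $(q_i)_{i\ge1}$ that sum to one. Once a sample $\X_n=(X_1,\ldots,X_n)$ has been drawn, the $l$-discovery $D_n(l)$ is the total proportion of the species seen exactly $l$ times. In particular, $D_n(0)$ is the chance that one more draw reveals a new species. The estimation of these quantities goes back to \citet{Goo53}.

The Bayesian nonparametric approach of \citet{Lij07} and \citet{Fav12} puts a prior on $Q=\sum_{i\ge1}q_i\delta_{Y_i}$. The labels $Y_i$ are independent draws from a nonatomic law $\nu_0$ on a space $\mathbb X$, and are independent of the $q_i$. Given $Q$, the observations are independent with law $Q$. One estimates $D_n(l)$ by its posterior mean $\Dh_n(l)$. Our subject is the theorem of \citet{Arb17} according to which, to first order, all Gibbs-type priors with the same index give the same estimator.

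\subsection{Preliminaries on $\Dh_n(l)$}

Let $X_1^*,\ldots,X_{K_n}^*$ be the distinct values in $\X_n$, let $N_{1,n},\ldots,N_{K_n,n}$ be their frequencies, and let $M_{l,n}$ count the frequencies equal to $l$. We write $(x)_r=x(x+1)\cdots(x+r-1)$, and $x_n\simeq y_n$ when $x_n/y_n\to1$. Empty products equal one.

Fix $\sigma\in(0,1)$. The measure $Q$ is of Gibbs type with index $\sigma$ \citep{Pit03,Gne06} if there are nonnegative weights with $V_{1,1}=1$ and
\begin{equation}\label{rec}
V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1},\qquad 1\le k\le n,
\end{equation}
such that, with $\mu_n=\sum_{i\le K_n}(N_{i,n}-\sigma)\delta_{X_i^*}$,
\begin{equation}\label{pred}
\P[X_{n+1}\in A\mid\X_n]=\frac{V_{n+1,K_n+1}}{V_{n,K_n}}\,\nu_0(A)+\frac{V_{n+1,K_n}}{V_{n,K_n}}\,\mu_n(A).
\end{equation}
We have $D_n(l)=Q(A_l)$, where $A_0=\mathbb X\setminus\{X_1^*,\ldots,X_{K_n}^*\}$ and $A_l=\{X_i^*:N_{i,n}=l\}$ for $l\ge1$. Hence
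\begin{equation}\label{est}
\Dh_n(0)=\frac{V_{n+1,K_n+1}}{V_{n,K_n}},\qquad
\Dh_n(l)=(l-\sigma)M_{l,n}\frac{V_{n+1,K_n}}{V_{n,K_n}},\quad 1\le l\le n.
\end{equation}

The priors $Q_h$ studied by \citet{Arb17} are obtained as follows \citep{Pit03}. Divide the infinitely many jumps of a $\sigma$-stable subordinator on $[0,1]$ by their sum $T$, and reweight the underlying law by $h(T)$, where $h\ge0$ is any measurable function with $\E[h(T)]=1$. Our proofs do not use this construction. They apply to every discrete $Q$ with infinitely many atoms that satisfies \eqref{rec} and \eqref{pred}, and so in particular to every $Q_h$.

\subsection{Contributions of the paper and outline}

The large $n$ behaviour of \eqref{est} was found by \citet{Fav16} for the two-parameter Poisson--Dirichlet (PD) prior, where both ratios are explicit. The extension to $Q_h$ is Theorem 2 of \citet{Arb17}. Their argument has three ingredients. Pitman's integral formula expresses $V_{n,k}$ through $\E[h(T_{n,k})]$, where $T_{n,k}$ is a polynomially tilted stable variable divided by a Beta variable. The moments of $T_{n,k}$ are then computed. Finally, the almost sure limit theorem for $K_n/n^\sigma$ is used to show that the law of $T_{n,k}$ concentrates at a point as $(n,k)$ follows the sample. The conclusion requires a passage to the limit in $\E[h(T_{n,k})]$. This is immediate for bounded continuous $h$, but is not justified there for general $h$.

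The later results known to us are sharper but cover fewer priors. \citet{Arb21} obtain a second order expansion for continuously differentiable $h$ by Laplace's method, and their proof invokes the first order theorem. \citet[Lemma A.1]{Kor25} gives explicit error bounds for mixtures of PD priors over a bounded range of the parameter $\theta$.

We give a proof for the whole class which needs none of the three ingredients and never evaluates a weight. Reading \eqref{rec} at $(n+1,k+1)$ and at $(n-1,k-1)$ produces two nonnegative martingales. Together they show that $\Dh_n(0)$ is asymptotically proportional to the reciprocal of an explicit product, and a telescoping sum relates this product to $K_n/n$.

Martingales have been used before for the PD prior, and these are the closest arguments we know. \citet[Theorem 3.8]{Pit06} obtains the limit of $K_n/n^\sigma$ from a likelihood ratio between two PD laws. \citet{Ber24} use instead a deterministic multiple of $K_n+\theta/\sigma$, which for that prior is a deterministic multiple of $\Dh_n(0)$. The study of the Markov chain $(K_n)$ through \eqref{rec} is due to \citet{Gne06}. What we have not found elsewhere is the comparison of an arbitrary array $(V_{n,k})$ with its own diagonal shifts, which removes the need for an explicit reference prior.

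Theorems are numbered as in \citet{Arb17}. For completeness, Section 2 treats their formula for posterior moments. Section 3 states the main theorem, which does not depend on that formula, and Section 4 gives examples. The proofs are in the Appendix.

\section{Posterior moments and credible intervals for $\Dh_n(l)$}

Credible intervals are read from the posterior law of $Q(A_l)$. This law is supported on $[0,1]$, so it is determined by its moments.

\medskip
\textsc{Theorem 1} \citep{Arb17}. For every Borel set $A$ and every integer $r\ge1$,
\begin{equation}\label{mom}
\E[Q(A)^r\mid\X_n]=\sum_{i=0}^r\frac{V_{n+r,K_n+i}}{V_{n,K_n}}\,\nu_0(A)^i
\sum_{0\le j_0\le\cdots\le j_{r-i-1}\le i}\ \prod_{q=0}^{r-i-1}\big(\mu_n(A)+j_q(1-\sigma)+q\big),
\end{equation}
where $0^0=1$ and the inner sum equals one when $i=r$.
\medskip

The range of the inner sum is misprinted in the arXiv version of the original statement; \eqref{mom} is the formula established by the induction given there. Our proof instead reads each term as the probability of one pattern of new and repeated species. It rests on the familiar cancellation of successive Gibbs ratios, as in \citet{Lij08}, and we claim no novelty for that device.

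Since we condition on $\X_n$, the set $A$ may depend on the sample. For $l\ge1$, the sets $A_l$ and $\mathbb X\setminus A_0$ are $\nu_0$-null, so only the term $i=0$ remains. A binomial expansion of $(1-Q(\mathbb X\setminus A_0))^r$ then gives the second of the formulas
\[
\E[D_n(l)^r\mid\X_n]=\frac{V_{n+r,K_n}}{V_{n,K_n}}\big((l-\sigma)M_{l,n}\big)_r,
\]
\[
\E[D_n(0)^r\mid\X_n]=\sum_{i=0}^r\binom ri(-1)^i\frac{V_{n+i,K_n}}{V_{n,K_n}}(n-\sigma K_n)_i .
\]

\section{Large sample asymptotics for $\Dh_n(l)$}

Taking $Q=Q_h$ in the following statement gives Theorem 2 of \citet{Arb17}, with no condition on $h$.

\medskip
\textsc{Theorem 2.} Let $Q$ be a Gibbs-type random probability measure with index $\sigma\in(0,1)$, almost surely discrete with infinitely many atoms. Then, almost surely as $n\to\infty$,
\begin{align}
\Dh_n(0)&=\frac{\sigma K_n}{n}\,(1+o(1)),\label{main0}\\
\Dh_n(l)&=(l-\sigma)\frac{M_{l,n}}{n}\,(1+o(1)),\qquad 1\le l\le n,\label{mainl}
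\end{align}
where the $o(1)$ in \eqref{mainl} does not depend on $l$.
\medskip

The idea of the proof is that the shifted arrays $V_{n\pm1,k\pm1}$ satisfy \eqref{rec} with a single change: the coefficient $n-\sigma k$ becomes $n-\sigma k\pm(1-\sigma)$. That coefficient belongs to the draws that repeat a species. If we multiply by the ratio of the two coefficients at each such draw, then $V_{n\pm1,K_n\pm1}/V_{n,K_n}$ becomes a martingale. With the upper sign this quotient is $\Dh_n(0)$. The lower sign serves only to show that the limit of the first martingale is not zero.

The link with the Good--Turing estimator $\Dc_n(l)=(l+1)M_{l+1,n}/n$ follows as in \citet{Fav16} and \citet{Arb17}. Under $Q_h$, for each fixed $l\ge0$ and almost surely,
\begin{equation}\label{gt}
\Dh_n(l)\simeq\frac{\sigma(1-\sigma)_l}{l!}\,\frac{K_n}{n}\simeq\Dc_n(l).
\end{equation}
The middle term is the smoothed Good--Turing estimator of those papers. Unlike Theorem 2, this consequence uses a known limit for $M_{l,n}/K_n$; see Section A2.

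\section{Illustrations}

Under the PD prior with parameter $\theta>-\sigma$ one has $\Dh_n(0)=(\theta+\sigma K_n)/(\theta+n)$. After a common factor is cancelled, the martingale property for the upper sign reads
\[
\frac{\theta+\sigma(k+1)}{\theta+n+1}+\frac{n-\sigma k+(1-\sigma)}{\theta+n+1}=1.
\]
Under the normalized generalized Gamma prior the weights are alternating sums of incomplete Gamma functions, but the correcting product and the proof are unchanged.

For an irregular example, let $C\subset(0,\infty)$ be a compact nowhere dense set of positive Lebesgue measure, and let $h$ be the normalized indicator of $C$. Under the reweighted law $T$ lies in $C$, so $h$ is almost surely discontinuous at $T$. Arguments based on continuity of $h$ do not apply, whereas Theorem 2 does. The theorem also covers the priors obtained by conditioning on $T=t$ \citep{Pit03}, for which there is no function $h$.

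\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}

Section A1 proves Theorems 1 and 2, and Section A2 derives \eqref{gt}. We use two textbook facts \citep[Sections 11.7 and 12.15]{Wil91}.
\begin{itemize}
\item \emph{Doob's theorem.} A nonnegative martingale converges almost surely to a finite limit.
\item \emph{L\'evy's lemma.} Let $(\mathcal F_j)$ be a filtration, let $\xi_j\in\{0,1\}$ be $\mathcal F_{j+1}$-measurable, and put $p_j=\P[\xi_j=1\mid\mathcal F_j]$. Then $\sum_{j<n}\xi_j\simeq\sum_{j<n}p_j$ almost surely on the event $\{\sum_j\xi_j=\infty\}$.
\end{itemize}

\section{Proofs}

\textsc{Proof of Theorem 1.} The left side of \eqref{mom} is the conditional probability that $X_{n+1},\ldots,X_{n+r}$ all lie in $A$. Split this event according to which of the $r$ draws are new species and which repeat an earlier one. After $j$ new draws and $q$ repeats, all in $A$, we have
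\[
\mu_{n+j+q}(A)=\mu_n(A)+j(1-\sigma)+q.
\]
By \eqref{pred}, the next draw contributes this factor if it is a repeat, and $\nu_0(A)$ if it is new, in each case multiplied by the ratio of the next weight to the current one. For a pattern with $i$ new draws, these ratios multiply to $V_{n+r,K_n+i}/V_{n,K_n}$. Such patterns correspond bijectively to the sequences $0\le j_0\le\cdots\le j_{r-i-1}\le i$, where $j_q$ counts the new draws before the $(q+1)$-th repeat. Summing over patterns gives \eqref{mom}.\qed

\bigskip
\textsc{Proof of Theorem 2.} Almost surely,
\begin{equation}\label{K}
K_n\to\infty\qquad\text{and}\qquad K_n/n\to0.
\end{equation}
Indeed, given $Q$, every atom is eventually drawn, and the law of large numbers gives $\limsup K_n/n\le\sum_{i>m}q_i$ for every $m$. Put
\[
\xi_n=K_{n+1}-K_n,\qquad p_n=\Dh_n(0),\qquad u_n=n-\sigma K_n.
\]
By \eqref{pred}, given $\X_n$, the variable $\xi_n$ equals $1$ or $0$ with respective probabilities
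\begin{equation}\label{trans}
p_n=\frac{V_{n+1,K_n+1}}{V_{n,K_n}}\qquad\text{and}\qquad 1-p_n=u_n\frac{V_{n+1,K_n}}{V_{n,K_n}}.
\end{equation}
Every $V_{n,k}$ with $1\le k\le n$ is positive: by \eqref{trans}, $\P[K_n=k]$ is a multiple of it, and this probability is positive because $Q$ has infinitely many atoms.

\medskip
\emph{Step 1: two martingales.} Let $a_j=(1-\sigma)(1-\xi_j)/u_j$. Since $K_j\le j$, we have $0\le a_j\le1/j$. For $n\ge2$, on the event $\{K_n\ge2\}$, define
\[
W_n^\pm=\prod_{j=2}^{n-1}(1\pm a_j),\qquad
Z_n^\pm=W_n^\pm\,\frac{V_{n\pm1,K_n\pm1}}{V_{n,K_n}},
\]
with the same sign throughout. On $\{K_n=k\}$ with $k\ge2$, \eqref{trans} gives
\[
\E[Z_{n+1}^\pm\mid\X_n]
=\frac{W_n^\pm}{V_{n,k}}\Big\{V_{n+1\pm1,\,k+1\pm1}+\big(u_n\pm(1-\sigma)\big)V_{n+1\pm1,\,k\pm1}\Big\}
=Z_n^\pm .
\]
The last equality is \eqref{rec} at $(n\pm1,k\pm1)$, because $u_n\pm(1-\sigma)=(n\pm1)-\sigma(k\pm1)$. Each $Z_n^\pm$ takes finitely many values, so $(Z_n^\pm\mathbf 1_{\{K_m\ge2\}})_{n\ge m}$ is a nonnegative martingale for every $m\ge2$. By Doob's theorem and \eqref{K}, $Z_n^\pm$ converges almost surely to a finite limit $Z^\pm$.

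\medskip
\emph{Step 2: the limit $Z^+$ is positive.} We always have $Z_n^+=W_n^+p_n$. When $\xi_n=1$ we also have $Z_{n+1}^-=W_n^-/p_n$, and therefore
\[
Z_n^+Z_{n+1}^-=\prod_{j=2}^{n-1}(1-a_j^2)\ge\prod_{j\ge2}\Big(1-\frac1{j^2}\Big)=\frac12 .
\]
By \eqref{K} this happens infinitely often, so $Z^+Z^-\ge1/2$. Dropping the superscript $+$, we have shown that, almost surely,
\begin{equation}\label{pW}
p_n\simeq Z/W_n\qquad\text{with}\qquad 0<Z<\infty.
\end{equation}

\emph{Step 3: a telescoping sum.} By \eqref{K}, L\'evy's lemma and \eqref{pW}, almost surely,
\begin{equation}\label{levy}
K_n\simeq\sum_{j<n}p_j\simeq Z\sum_{j=3}^{n}\frac1{W_j}.
\end{equation}
The shift in the range is harmless, as the sums diverge and their terms are bounded. Since $W_n$ is nondecreasing and $K_n/n\to0$, \eqref{levy} forces $W_n\to\infty$.

By definition, $u_{j+1}=u_j+1-\sigma\xi_j$ and $u_jW_{j+1}/W_j=u_j+(1-\sigma)(1-\xi_j)$. Subtracting and dividing by $W_{j+1}$ gives
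\[
\frac{u_{j+1}}{W_{j+1}}-\frac{u_j}{W_j}=\frac{\sigma}{W_{j+1}}+(1-2\sigma)\frac{\xi_j}{W_{j+1}}.
\]
Sum over $2\le j<n$. By \eqref{levy}, the first terms on the right have a sum equivalent to $\sigma K_n/Z$. The second terms have sum $o(K_n)$, because $W_j\to\infty$ and $\sum_{j<n}\xi_j=K_n-1\to\infty$. Hence $u_n/W_n\simeq\sigma K_n/Z$. Since $u_n\simeq n$, \eqref{pW} yields
\[
p_n\simeq\frac{Z}{W_n}\simeq\frac{\sigma K_n}{n},
\]
which is \eqref{main0}. In particular $p_n\to0$, so \eqref{trans} gives $V_{n+1,K_n}/V_{n,K_n}=(1-p_n)/u_n\simeq1/n$. By \eqref{est}, this is \eqref{mainl} for all $l$ at once.\qed

\section{Details on the derivation of $\Dh_n(l)\simeq\Dc_n(l)$}

Put $c_l=\sigma(1-\sigma)_{l-1}/l!$ for $l\ge1$. Under $Q_h$, for each fixed $l\ge1$, one has $M_{l,n}/K_n\to c_l$ almost surely; see \citet[Proposition 13]{Pit03} and \citet[Lemma 3.11]{Pit06}. Hence $\Dc_n(l)\simeq(l+1)c_{l+1}K_n/n$ for $l\ge0$. Since $c_1=\sigma$ and $(l-\sigma)c_l=(l+1)c_{l+1}$, Theorem 2 gives the same equivalent for $\Dh_n(l)$. This proves \eqref{gt}.

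\end{document}
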